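# Monotone Lipschitz Extension from Arbitrary Subsets of $\mathbb R^n$, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a monotone map given on an arbitrary subset of $\mathbb R^n$ has a monotone Lipschitz extension. The $\varepsilon$-enlargement yields a necessary inequality with a constant $K$, which involves at most $4n+4$ points at a time. We prove that it is also sufficient, up to one logarithm and a factor $C_n$ polynomial in $n$. On a set of diameter at most $D$, it gives a monotone extension with modulus of continuity $C_nKr\log(e+D/r)$. For $\mu$-strongly monotone data on any set, with $\mu\le K$, it gives a monotone extension with Lipschitz constant $C_nK\log(2K/\mu)$. For $n\ge6$, neither logarithm can be replaced by a power of it with exponent below $1/2$.

**Key words.** monotone operators, enlargements, Lipschitz extension, operator interpolation, infeasible methods.

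**AMS subject classifications.** 47H05, 54C20, 90C33.

## 1 Introduction

Let $Z\subset\mathbb R^n$ be a nonempty set and $F:Z\to\mathbb R^n$ a monotone map. We consider the *monotone extension problem*: find a monotone map $T:\mathbb R^n\to\mathbb R^n$ such that
$$T(a)=F(a)\quad\text{for all }a\in Z,\tag{1.1}$$
with a Lipschitz constant, or a modulus of continuity, as small as possible.

Infeasible methods for variational inequalities lead to this problem. The interior proximal method of Burachik, Lopes and Da Silva [5], which builds on Yamashita et al. [15], evaluates the operator outside the feasible set. It also accepts elements of the enlargement $T^\varepsilon$ [4] in place of exact values, and such elements can be formed by averaging known values [6]. One may therefore ask when a collection of known values belongs to a regular monotone operator on the whole space, and whether the averaged values detect this.

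Monotonicity and Lipschitz continuity can each be preserved separately, by the theorems of Minty and Kirszbraun [3, 8, 10]. Ryu, Taylor, Bergeling and Giselsson [12, Proposition 3] showed with three points in the plane that they cannot always be preserved together. For gradients of convex functions with prescribed function values, the problem is solved in [1, 14]. If $F$ is $L$-Lipschitz and $\mu$-strongly monotone, then it is cocoercive, and [12, Proposition 2] gives a monotone extension with constant $L^2/\mu$. This bound can exceed the best constant by the factor $L/\mu$, as affine maps show. We know of no published criterion that determines the best constant within a logarithmic factor for general data.

Our criterion is the following. For a finitely supported probability $\pi$ on $Z$, put
$$x_\pi=\sum_a\pi(a)a,\qquad F_\pi=\sum_a\pi(a)F(a),\qquad \varepsilon_\pi=\sum_a\pi(a)\langle F(a)-F_\pi,a-x_\pi\rangle .$$
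If $F$ has a $K$-Lipschitz monotone extension, then for all such $\pi,\nu$,
$$\|F_\pi-F_\nu\|\le K\|x_\pi-x_\nu\|+2\sqrt{K\varepsilon_\pi}+2\sqrt{K\varepsilon_\nu}.\tag{1.2}$$
Our main result, Theorem 3.6, is a converse in which $Z$ need not be convex or finite. Assume (1.2) and let $C_n=Cn^3\log(2n)$, with $C$ an absolute constant.

* If $\operatorname{diam}Z\le D$, there is a monotone extension with modulus of continuity $C_nKr\log(e+D/r)$.
* If $F$ is $\mu$-strongly monotone, $0<\mu\le K$, there is a monotone extension with Lipschitz constant $C_nK\log(2K/\mu)$.

Theorem 4.1 shows that for $n\ge6$ at least the square root of each logarithm is necessary. We do not determine the exact exponent in $[1/2,1]$, nor whether any loss occurs for $2\le n\le5$.

The proof first builds a possibly discontinuous extension which is monotone with a margin. That step uses harmonic extension on weighted graphs and a minimax argument, an idea that goes back to Ball's work on Lipschitz extension [2]. The margin is then spent on averaging over balls of a variable radius.

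Section 2 derives (1.2) and collects the facts on weighted graphs. Section 3 constructs the extension and proves the main theorem. Section 4 contains the lower bound.

## 2 Basic assumptions and properties

The letter $C$ denotes absolute constants, which may change from line to line. We write $\mathcal P(Z)$ for the finitely supported probabilities on $Z$, and
$$c(a,b):=\langle F(a)-F(b),a-b\rangle .$$
We always assume that $F$ is monotone, that is, $c\ge0$. Note that
$$\varepsilon_\pi=\tfrac12\sum_{a,b}\pi(a)\pi(b)c(a,b)\ge0.\tag{2.1}$$
We will use the following assumptions, where $K,D>0$.

$(H_1)$ Inequality (1.2) holds for all $\pi,\nu\in\mathcal P(Z)$.

$(H_2)$ $\operatorname{diam}Z\le D$.

$(H_3)$ $c(a,b)\ge\mu\|a-b\|^2$ for all $a,b\in Z$, where $0<\mu\le K$.

Taking Dirac measures in $(H_1)$ shows that $F$ is $K$-Lipschitz.

The enlargement [4] of a monotone map $T:\mathbb R^n\to\mathbb R^n$ is
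$$T^\varepsilon(x):=\{v\mid\langle v-T(y),x-y\rangle\ge-\varepsilon\ \ \forall y\in\mathbb R^n\}.$$
Part (i) below is the transportation formula of [6].

**Lemma 2.1** *Let $T$ be a monotone extension of $F$.*

(i) *$F_\pi\in T^{\varepsilon_\pi}(x_\pi)$ for every $\pi\in\mathcal P(Z)$.*

(ii) *If $v\in T^\varepsilon(x)$ and $t>0$, then $\|v-T(x)\|\le\sup_{\|h\|=t}\|T(x+h)-T(x)\|+\varepsilon/t$.*

(iii) *If $T$ is $K$-Lipschitz, then $(H_1)$ holds.*

**Proof.** Averaging $\langle F(a)-T(y),a-y\rangle\ge0$ over $\pi$ gives $\langle F_\pi-T(y),x_\pi-y\rangle+\varepsilon_\pi\ge0$, which is (i). For (ii), use $\langle v-T(x+h),h\rangle\le\varepsilon$ with $h$ of length $t$ in the direction of $v-T(x)$. If $T$ is $K$-Lipschitz, minimizing over $t$ gives $\|F_\pi-T(x_\pi)\|\le2\sqrt{K\varepsilon_\pi}$, and (iii) follows. ∎

Suppose for the rest of this section that $Z$ is finite. A *network over $Z$* is a finite set $X$, $Z\subset X\subset\mathbb R^n$, with weights $\lambda_{xy}>0$ on all unordered pairs of distinct points of $X$. For scalar or vector functions on $X$, put
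$$\mathcal E(f,g):=\sum_{\{x,y\}}\lambda_{xy}\langle f(x)-f(y),g(x)-g(y)\rangle,\qquad\mathcal E(f):=\mathcal E(f,f).$$
The triangle inequality in $\ell^2$ gives
$$\mathcal E\Big(\big(\textstyle\sum_if_i^2\big)^{1/2}\Big)\le\sum_i\mathcal E(f_i).\tag{2.2}$$

A function $f$ is *harmonic* if $\mathcal E(f,g)=0$ whenever $g$ vanishes on $Z$. There are probabilities $\pi^x\in\mathcal P(Z)$, $x\in X$, such that $\pi^a$ is the Dirac measure at $a$ for $a\in Z$, and $p_I(x):=\pi^x(I)$ is harmonic for every $I\subset Z$. These are the harmonic measures [9, Chapter 2].

For disjoint $I,J\subset Z$ let $\kappa(I,J):=-\mathcal E(p_I,p_J)$, which is additive in each argument. Put $\bar x(x):=x_{\pi^x}$ and $\bar F(x):=F_{\pi^x}$. Since $\sum_ap_a=1$,
$$\mathcal W:=\mathcal E(\bar F,\bar x)=\tfrac12\sum_{a\ne b}\kappa(a,b)c(a,b).\tag{2.3}$$
For integers $l\ge0$ define
$$m_l(f,g):=\min\{2^{-l}f,\,2^lg\}.$$

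**Lemma 2.2** *If $I,J\subset Z$ are disjoint, then $\mathcal E(m_l(p_I,p_J))\le\kappa(I,J)$. In particular $\kappa(I,J)\ge0$.*

**Proof.** Let $f=2^{-l}p_I$, $g=2^lp_J$ and $m=\min\{f,g\}$. Since $m$ vanishes on $Z$, we have $\mathcal E(f,m)=\mathcal E(g,m)=0$. The functions $f-m$ and $g-m$ are the positive and negative parts of $f-g$, so their increments have nonpositive product. Hence $0\ge\mathcal E(f-m,g-m)=-\kappa(I,J)+\mathcal E(m)$. ∎

**Lemma 2.3** *Let $f\ge g>0$, and let $l\ge0$ be the least integer with $4^{-l}f\le g$. Then*
$$m_l(f,g)^2\ge\tfrac14fg,\qquad2^{-l}m_l(f,g)^2\ge\tfrac18f^{1/2}g^{3/2}.$$

**Proof.** We have $m_l(f,g)=2^{-l}f$ and $2^{-l}\ge\frac12\sqrt{g/f}$. ∎

## 3 The Extension

In this section $\omega$ is one of the functions $At$ or $At\log(e+1/t)$, with $A>0$ and $\omega(0)=0$. Both are concave and increasing, and satisfy $\omega'(t)\ge\omega(t)/(2t)$. Therefore $\omega(t)/t$ is nonincreasing, and
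$$\omega(r)-\omega(r')\ge\frac{\omega(r)}{2r}(r-r')\qquad(0\le r'\le r,\ r>0).\tag{3.1}$$

**Definition 3.1** Maps $u:\mathbb R^n\to\mathbb R^n$ and $\sigma:\mathbb R^n\to[0,\infty)$ form an *$\omega$-margin pair* for $F$ if $u=F$ and $\sigma=0$ on $Z$, and for all $x,y$,
$$\langle u(x)-u(y),x-y\rangle\ge(\sigma(x)-\sigma(y))^2,\tag{3.2}$$
$$\|u(x)-u(y)\|\le\omega(t)+\frac{\sigma(x)^2+\sigma(y)^2}{t}\qquad\text{for all }t>0\text{ with }t\ge\|x-y\|.\tag{3.3}$$

An everywhere defined monotone map is locally bounded and almost everywhere continuous [11, Chapter 12]. Thus $u$ is measurable, and $\sigma$ is continuous by (3.2). Given such a pair, we define the extension in three steps.

**Step 1.** With $\xi$ uniformly distributed on the unit ball, put for $r\ge0$
$$U(x,r)=\mathbb E\,u(x+r\xi),\quad\psi(x,r)=\mathbb E\langle u(x+r\xi),\xi\rangle,\quad S(x,r)=\big(\mathbb E\,\sigma(x+r\xi)^2\big)^{1/2}.$$

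**Step 2.** Let $r(x)$ be the least $r\ge0$ such that
$$S(x,r)^2=r\big(\psi(x,r)+100\,\omega(r)\big).\tag{3.4}$$

**Step 3.** Set $T(x):=U(x,r(x))$.

**Proposition 3.2** *If $(u,\sigma)$ is an $\omega$-margin pair for $F$, then $T$ is well defined, monotone and equal to $F$ on $Z$. Moreover, $\|T(x)-T(y)\|\le Cn^2\omega(\|x-y\|)$ for all $x,y$.*

**Proof.** Let $y,y'$ lie in a closed ball of radius $r>0$. By (3.2), and (3.3) with $t=16r$,
$$(\sigma(y)-\sigma(y'))^2\le32r\omega(r)+\tfrac18\big(\sigma(y)^2+\sigma(y')^2\big).$$
Since $\sigma(y)^2\le2\sigma(y')^2+2(\sigma(y)-\sigma(y'))^2$, it follows that
$$\sigma(y)^2\le3\sigma(y')^2+100\,r\omega(r).\tag{3.5}$$

*Existence of $r(x)$.* Monotonicity of $u$ and $\mathbb E\xi=0$ give $\psi\ge0$. Both sides of (3.4) are continuous in $r\ge0$, and at $r=0$ the right side is zero. Once the ball $B(x,r)$ meets $Z$, (3.5) shows that the right side is at least the left side. So $r(x)$ exists. For $x\in Z$ we get $r(x)=0$ and $T(x)=F(x)$.

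*Monotonicity.* Let $r=r(x)$ and $r'=r(y)$. Write $\psi,S$ and $\psi',S'$ for the values at $(x,r)$ and $(y,r')$. Apply (3.2) to $x+r\xi$ and $y+r'\xi$, and average. By the triangle inequality in $L^2$,
$$\langle T(x)-T(y),x-y\rangle+(r-r')(\psi-\psi')\ge(S-S')^2.$$
Nonnegative numbers satisfy $(\sqrt{r\chi}-\sqrt{r'\chi'})^2\ge(r-r')(\chi-\chi')$. Use this with $\chi=\psi+100\omega(r)$ and $\chi'=\psi'+100\omega(r')$. By (3.4),
$$\langle T(x)-T(y),x-y\rangle\ge100(r-r')(\omega(r)-\omega(r'))\ge0.\tag{3.6}$$

*Size of $\sigma$.* Suppose $r=r(x)>0$, and let $\xi'$ be an independent copy of $\xi$. By (3.3) with $t=4r$,
$$\psi=\mathbb E\langle u(x+r\xi)-u(x+r\xi'),\xi\rangle\le4\omega(r)+S^2/(2r).$$
So (3.4) gives $S^2\le208\,r\omega(r)$. Averaging (3.5) over $y'$, we obtain
$$\sigma^2\le724\,r\omega(r)\quad\text{on }B(x,r).\tag{3.7}$$
This also holds when $r(x)=0$, because then $\sigma(x)=0$.

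*Modulus of continuity.* Let $d=\|x-y\|>0$, $\Delta=\|T(x)-T(y)\|$ and $r=r(x)\ge r'=r(y)$. By (3.7), and (3.3) with $t=d+2r$,
$$\|u(v)-u(v')\|\le725\,\omega(d+2r)\qquad\big(v\in B(x,r),\ v'\in B(y,r')\big).\tag{3.8}$$
If $r\le d$, this gives $\Delta\le C\omega(d)$.

Let $r>d$. The uniform distributions on the two balls have common mass at least $((r'-d)^+/r)^n$. Their total variation distance is therefore at most $n(d+r-r')/r$. With $\ell=\omega(r)/r$, (3.8) yields
$$\Delta\le Cn\ell(d+r-r').$$
By (3.1) and (3.6), $\ell(r-r')^2\le\Delta d$. Hence $\Delta\le Cn(\ell d+\sqrt{\ell d\Delta})$, so that $\Delta\le Cn^2\ell d\le Cn^2\omega(d)$. ∎

### 3.1 Existence of margin pairs

Let $Z$ be finite. A *gauge of cost $A$* is a bounded function $s:\mathcal P(Z)\to[0,\infty)$ which vanishes at the Dirac measures and satisfies
$$\mathcal E\big(x\mapsto s(\pi^x)\big)\le A\,\mathcal W\quad\text{for every network over }Z.$$
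We seek gauges that can replace $\sqrt{\varepsilon_\pi}$ in (1.2), in the sense that
$$\|F_\pi-F_\nu\|\le\|x_\pi-x_\nu\|+\alpha\big(s(\pi)+s(\nu)\big)+\beta\qquad(\pi,\nu\in\mathcal P(Z)).\tag{3.9}$$
In the next two lemmas we do this by conditioning $\pi$ on a subset of $Z$, obtaining a probability $\hat\pi$ with small $\varepsilon_{\hat\pi}$ and
$$\|x_\pi-x_{\hat\pi}\|\le2s(\pi),\qquad\|F_\pi-F_{\hat\pi}\|\le2s(\pi).\tag{3.10}$$

**Lemma 3.3** *Let $Z$ be finite, and assume $(H_1)$ and $(H_2)$ with $K=D=1$. There is a gauge of cost $Cn\log(2n)$ which satisfies (3.9) with $\alpha=12\sqrt{q+1}$ and $\beta=6\cdot2^{-q/2}$, for every integer $q\ge0$.*

**Proof.** Both $Z$ and $F(Z)$ have diameter at most $1$, so $c\le1$. For each $k\ge0$, a cubic grid partitions $Z$ into at most $M_k=(9\sqrt n\,2^k)^n$ cells of diameter at most $2^{-k}/8$. On a product of two such cells, $c$ oscillates by at most $2^{-k-1}$.

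Let $\mathcal A_k$ be the set of ordered pairs $(I,J)$ of these cells such that $c\ge2^{-k-1}$ on $I\times J$. Such cells are disjoint. If $c(a,b)\ge2^{-k}$, then the cells of $a$ and $b$ form a pair in $\mathcal A_k$. Summing geometric series gives
$$c(a,b)\le\sum_k\sum_{(I,J)\in\mathcal A_k}2^{-k}\mathbf 1_{I\times J}(a,b)\le4c(a,b).\tag{3.11}$$
Let $\Lambda_k=\lceil\log_2(4^kM_k)\rceil$, and define
$$Q_k(\pi)=\sum_{(I,J)\in\mathcal A_k}\sum_{l=0}^{\Lambda_k}m_l(\pi(I),\pi(J))^2,\qquad s(\pi)^2=\sum_{k\ge0}\frac{2^{-k}}{k+1}Q_k(\pi).$$
We have $Q_k\le\Lambda_k+1\le Cn\log(2n)(k+1)$. By (2.2), (2.3), Lemma 2.2 and (3.11), $s$ is a gauge of the stated cost.

Fix $\pi$ and write $s=s(\pi)$. We claim that some $\hat\pi$ satisfies (3.10) and
$$\varepsilon_{\hat\pi}\le16(q+1)s^2+2^{1-q}\quad\text{for all }q\ge0.\tag{3.12}$$
If $s>1/4$, take $\hat\pi=\pi$.

Let $s\le1/4$. Call a cell $J$ of level $k$ *light* if $\pi(J)<4^{-\Lambda_k}\pi(I)$ for some $(I,J)\in\mathcal A_k$. The term $l=\Lambda_k$ then gives $s\ge2^{-k}2^{\Lambda_k}\pi(J)$, so $\pi(J)\le2^{-k}s/M_k$. Hence the light cells of all levels have total mass at most $2s$.

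Let $\hat\pi$ be $\pi$ conditioned on the complement of their union. Then (3.10) holds and $\hat\pi\le2\pi$. By Lemma 2.3, the sum of $\pi(I)\pi(J)$ over the pairs in $\mathcal A_k$ with no light member is at most $\min\{1,8Q_k(\pi)\}$. So (2.1) and (3.11) give
$$\varepsilon_{\hat\pi}\le2\sum_k2^{-k}\min\{1,8Q_k(\pi)\}.$$
Splitting the sum at $k=q$ proves (3.12). Finally, apply (1.2) to $\hat\pi,\hat\nu$, and use (3.10) and (3.12). ∎

**Lemma 3.4** *Let $Z$ be finite, and assume $(H_1)$ and $(H_3)$ with $K=1$. There is a gauge of cost $Cn\log(2n)\log(2/\mu)$ which satisfies (3.9) with $\alpha=40$ and $\beta=0$.*

**Proof.** For $k\in\mathbb Z$, partition $Z$ by a grid of cubes of diameter $\mu2^k/32$. Let $\mathcal A_k$ be the set of ordered pairs $(I,J)$ of cells which contain points $a\in I$, $b\in J$ with $2^k\le\|a-b\|<2^{k+1}$.

On such a product $I\times J$, all distances lie in $(2^{k-1},2^{k+2})$. Also, $c$ differs from $c(a,b)$ by at most $\mu4^k/2\le c(a,b)/2$. Thus $c_{IJ}:=\min_{I\times J}c$ satisfies
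$$\mu4^k/2\le c_{IJ}\le4^{k+1},\qquad c\le3c_{IJ}\ \text{ on }I\times J.$$
Each pair of distinct points lies in at least one and at most three of these products. Each cell has at most $M=(258\sqrt n/\mu)^n$ partners in $\mathcal A_k$.

Let $\rho=C_0M/\mu^2$, where the absolute constant $C_0\ge2$ is fixed below, and let $\Lambda=\lceil\log_2(M\rho)\rceil$. Put $\theta_l=1$ for $l\le\Lambda$ and $\theta_l=2^{-l}$ for $l>\Lambda$. Define
$$s(\pi)^2=\sum_k\sum_{(I,J)\in\mathcal A_k}c_{IJ}\sum_{l\ge0}\theta_l\,m_l(\pi(I),\pi(J))^2.$$
By (2.2), (2.3) and Lemma 2.2, this is a gauge of cost $6(\Lambda+2)\le Cn\log(2n)\log(2/\mu)$.

Fix $\pi$ and write $s=s(\pi)$. If $s=0$, then $\pi$ is a Dirac measure, and we take $\hat\pi=\pi$. Let $s>0$. Write $f=\pi(I)$ and $g=\pi(J)$, and let $\mathcal A_k^+$ consist of the pairs in $\mathcal A_k$ with $f\ge g>0$. Lemma 2.3 and the bound on the number of partners give
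$$\sum_{\mathcal A_k^+}f^{1/2}g^{3/2}\le\frac{16s^2}{\mu4^k},\qquad\sum_{\mathcal A_k^+}f^2\le M.$$
Let $V,V'$ be independent with law $\pi$. By Hölder's inequality,
$$\mathbb P\big(2^k\le\|V-V'\|<2^{k+1}\big)\le2\sum_{\mathcal A_k^+}fg\le2M^{1/3}\Big(\frac{16s^2}{\mu4^k}\Big)^{2/3}.$$
With $R=\rho s$, summation over $2^{k+1}>R$ gives
$$\mathbb E\big[\|V-V'\|\,\mathbf 1_{\|V-V'\|\ge R}\big]\le CM^{1/3}\mu^{-2/3}s^{4/3}R^{-1/3}\le s,$$
provided $C_0$ is large enough. So some $a_0\in Z$ satisfies $\mathbb E[\|V-a_0\|\mathbf 1_{\|V-a_0\|\ge R}]\le s$.

Let $\hat\pi$ be $\pi$ conditioned on $\{\|a-a_0\|<R\}$. The discarded mass is at most $s/R\le1/2$, so $\hat\pi\le2\pi$. Moreover,
$$\|x_\pi-x_{\hat\pi}\|\le\mathbb E\big[(\|V-a_0\|+R)\mathbf 1_{\|V-a_0\|\ge R}\big]\le2s.$$
The same bound holds for $F$, which is $1$-Lipschitz. This proves (3.10).

By (2.1),
$$\varepsilon_{\hat\pi}\le12\sum_{2^k<2R}\ \sum_{\mathcal A_k^+}c_{IJ}fg.$$
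The pairs with $g\ge4^{-\Lambda}f$ contribute at most $48s^2$, by Lemma 2.3. The other pairs contribute at most
$$12\cdot4^{-\Lambda}M\sum_{2^k<2R}4^{k+1}\le256\cdot4^{-\Lambda}MR^2\le256s^2.$$
Thus $\varepsilon_{\hat\pi}\le304s^2$. Applying (1.2) to $\hat\pi,\hat\nu$ gives (3.9), because $4+2\sqrt{304}<40$. ∎

We now allow $Z$ to be arbitrary.

**Proposition 3.5** *Let $A\ge1$ and $\emptyset\ne\Gamma\subset[0,\infty)^2$. Suppose that every nonempty finite subset of $Z$ has a gauge of cost $A$ which satisfies (3.9) for all $(\alpha,\beta)\in\Gamma$. Then there are $u:\mathbb R^n\to\mathbb R^n$ and $\sigma:\mathbb R^n\to[0,\infty)$, with $u=F$ and $\sigma=0$ on $Z$, which satisfy (3.2) and*
$$\|u(x)-u(y)\|\le\|x-y\|+(2+\alpha\sqrt A)\big(\sigma(x)+\sigma(y)\big)+\beta\tag{3.13}$$
*for all $x,y$ and all $(\alpha,\beta)\in\Gamma$.*

**Proof.** Fix $a_0\in Z$ and a finite set $X\ni a_0$ with at least two points. We first find $u,\sigma$ on $X$. Let $s$ be the gauge of $Z\cap X$. For a network $\lambda$ on $X$ over $Z\cap X$, put
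$$e(x)=x-\bar x(x),\qquad u^\lambda=\bar F+e,\qquad\sigma^\lambda(x)=\big(s(\pi^x)^2/A+\|e(x)\|^2\big)^{1/2}.$$
This pair has the required values on $Z\cap X$, and (3.9) implies that it satisfies (3.13). The functions $\bar F,\bar x$ are harmonic and $e$ vanishes on $Z\cap X$. Hence, by (2.2),
$$\mathcal E(u^\lambda,\mathrm{id})=\mathcal W+\mathcal E(e)\ge\mathcal E(\sigma^\lambda).\tag{3.14}$$

The pairs $(u^\lambda,\sigma^\lambda)$ form a bounded set. Its closed convex hull $\mathcal K$ is compact. All elements of $\mathcal K$ have the required values and satisfy (3.13), since these conditions are closed and convex. The function
$$\Phi(\lambda;u,\sigma)=\sum_{\{x,y\}}\lambda_{xy}\big[\langle u(x)-u(y),x-y\rangle-(\sigma(x)-\sigma(y))^2\big]$$
is continuous, linear in $\lambda$ and concave in $(u,\sigma)$. By (3.14), $\max_{\mathcal K}\Phi(\lambda;\cdot)\ge0$ for positive $\lambda$. By continuity this holds on the whole unit simplex. The minimax theorem [13] gives one element of $\mathcal K$ for which every bracket is nonnegative. This is (3.2) on $X$.

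Taking $y=a_0$ in (3.2) and (3.13) bounds $u(x)$ and $\sigma(x)$ by a number that depends on $x$ but not on $X$. Every constraint is closed and involves at most two points. Tychonoff's theorem now gives a pair defined on all of $\mathbb R^n$. ∎

### 3.2 The extension theorem

**Theorem 3.6** *Let $Z\subset\mathbb R^n$ be nonempty, and let $F:Z\to\mathbb R^n$ be monotone and satisfy $(H_1)$. Put $C_n=Cn^3\log(2n)$, with $C$ a suitable absolute constant.*

(i) *If $(H_2)$ holds, then $F$ has a monotone extension $T:\mathbb R^n\to\mathbb R^n$ with*
$$\|T(x)-T(y)\|\le C_nK\|x-y\|\log\Big(e+\frac D{\|x-y\|}\Big)\qquad(x\ne y).$$

(ii) *If $(H_3)$ holds, then $F$ has a monotone extension $T:\mathbb R^n\to\mathbb R^n$ with Lipschitz constant at most $C_nK\log(2K/\mu)$.*

**Proof.** (i) Replacing $F(a)$ by $F(Da)/(KD)$, we may assume $K=D=1$. Lemma 3.3 and Proposition 3.5, with $A=Cn\log(2n)$, give a pair satisfying (3.2) and
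$$\|u(x)-u(y)\|\le\|x-y\|+14\sqrt{A(q+1)}\,\big(\sigma(x)+\sigma(y)\big)+6\cdot2^{-q/2}$$
for all integers $q\ge0$. Given $t>0$ with $t\ge\|x-y\|$, take the least $q$ with $2^{-q/2}\le t$. Then $q+1\le C\log(e+1/t)$, and
$$14\sqrt{A(q+1)}\,\sigma\le49A(q+1)t+\sigma^2/t.$$
So (3.3) holds with $\omega(t)=CAt\log(e+1/t)$, and Proposition 3.2 applies.

(ii) Dividing $F$ by $K$, we may assume $K=1$. Use Lemma 3.4 and Proposition 3.5, with $A=Cn\log(2n)\log(2/\mu)$. The same estimate gives (3.3) with $\omega(t)=CAt$, and Proposition 3.2 applies again. ∎

The first consequence is a finiteness principle in the sense of [7], with a logarithmic loss.

**Corollary 3.7** *Suppose that the restriction of $F$ to every subset of $Z$ with at most $4n+4$ points has a $K$-Lipschitz monotone extension to $\mathbb R^n$. Then the conclusion of Theorem 3.6(i) holds under $(H_2)$, and that of Theorem 3.6(ii) holds under $(H_3)$.*

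**Proof.** The triple $(x_\pi,F_\pi,\varepsilon_\pi)$ is determined by the $\pi$-mean of $(a,F(a),\langle F(a),a\rangle)\in\mathbb R^{2n+1}$. By Carathéodory's theorem, it suffices to check (1.2) for measures with at most $2n+2$ atoms each. So Lemma 2.1(iii) gives $(H_1)$. ∎

Without $(H_2)$ or $(H_3)$, we obtain Lipschitz extensions whose defect of monotonicity is exponentially small in the Lipschitz constant.

**Corollary 3.8** *Let $F$ be monotone and satisfy $(H_1)$, and let $0<\mu\le K$. Then $F$ has an extension $T$ to $\mathbb R^n$ such that $T+\mu\,\mathrm{id}$ is monotone and $T$ has Lipschitz constant at most $2C_nK\log(4K/\mu)+\mu$.*

**Proof.** The map $F+\mu\,\mathrm{id}$ is $\mu$-strongly monotone and satisfies $(H_1)$ with constant $2K$. Apply Theorem 3.6(ii) and subtract $\mu\,\mathrm{id}$. ∎

**Remark 3.9** The extensions in Theorem 3.6 are continuous and defined everywhere, hence maximal monotone. They therefore satisfy the relative interior assumption of [5] for every nonempty polyhedron.

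## 4 A lower bound

**Theorem 4.1** *There is an absolute constant $C$ with the following property. For every $n\ge6$ and all large $N$, there is a map $F$ on $2^{N+1}$ points of $\mathbb R^n$ which satisfies $(H_1)$–$(H_3)$ with $K=C$, $D=1$ and $\mu=2^{-CN^2}$, and such that every monotone extension $T$ has points $x,y$ with*
$$\|x-y\|\ge2^{-CN^2},\qquad\|T(x)-T(y)\|\ge\frac N{4096}\|x-y\|.$$
*In particular, for $n\ge6$ the logarithms in Theorem 3.6 cannot be replaced by their powers with an exponent below $1/2$, whatever the value of $C_n$.*

**Proof.** We write $H$ for any factor bounded by $2^{CN^2}$ and independent of the number $\delta$ below. The data lie in $\mathbb R^6=\mathbb R\times\mathbb R^4\times\mathbb R\subset\mathbb R^n$.

*The data.* For $j=1,\dots,N$ and $S\subset\{1,\dots,N\}$, put
$$t_j=2^{8N(j-N-1)},\qquad v_j=(1,\ t_j,\ \sqrt{t_j},\ j\sqrt{t_j}),$$
$$p_S=\Big(0,\ \sum_{j\in S}v_j,\ 0\Big),\qquad q_S=\Big(1,\ -\sum_{j\in S}v_j/t_j,\ 0\Big),$$
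$$\alpha_S=\frac1N\sum_{j\in S}2^{j-N-1},\qquad\beta_S=\frac1N\sum_{j\in S}2^{-j}.$$
Let $P=\{p_S\}$, $Q=\{q_S\}$ and $Z=P\cup Q$. Define
$$w(p_S)=(0,0,\alpha_S,0,0,0),\qquad w(q_S)=\Big(1-\beta_S\sum_{j\in S}t_j^{-1},\,-\beta_S,0,0,0,0\Big),$$
$$g(p_S)=\sum_{j\in S}\sqrt{t_j},\qquad g(q_S)=0,\qquad F=\delta^2w+\delta g\,e_6,$$
where $e_6$ is the sixth coordinate vector and $0<\delta\le1$. Let $\gamma=2^{-N-1}/N$. For $S\ne S'$, the largest and the smallest index of $S\triangle S'$ dominate the relevant sums, which gives
$$c(p_S,p_{S'})\ge\delta^2\gamma\max_{j\in S\triangle S'}t_j,\qquad c(q_S,q_{S'})\ge\delta^2\gamma\max_{j\in S\triangle S'}t_j^{-1}.\tag{4.1}$$
For all $S,S'$,
$$\delta^{-2}c(p_S,q_{S'})=1+\beta_{S'}|S|+\alpha_S\Big(|S'|+\sum_{j\in S}t_j\Big)\in[1,4].\tag{4.2}$$
Thus $c\ge\delta^2/H$ for distinct points. Their distances lie in $[1/H,H]$, and $\|w\|,|g|\le H$.

*Verification of $(H_1)$.* Fix $\pi,\nu$. Put $d=\|x_\pi-x_\nu\|$ and $E=(\varepsilon_\pi+\varepsilon_\nu)/\delta^2$, and write $w_\pi,g_\pi$ for means. We claim that
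$$\|w_\pi-w_\nu\|\le H(d+\sqrt E),\qquad|g_\pi-g_\nu|\le Hd+C\sqrt E.\tag{4.3}$$
With $\delta=2^{-CN^2}$ small enough, (4.3) gives $(H_1)$ with an absolute $K$.

By (2.1), each of $\pi,\nu$ has mass at most $\min\{1,HE\}\le\sqrt{HE}$ outside its heaviest atom. Since $w$ is $H$-Lipschitz on $Z$, the first inequality follows.

For the second, note that $|\pi(Q)-\nu(Q)|\le d$. If $\nu(P)\le2d$ or $\nu(Q)\le2d$, then $|g_\pi-g_\nu|\le Hd$, because $g$ vanishes on $Q$ and equals the fourth coordinate on $P$. Otherwise, multiply the restrictions of $\nu$ to $P$ and $Q$ by factors in $[1/2,3/2]$ so that $\nu(Q)=\pi(Q)$. This moves the means by at most $Hd$ and multiplies $\varepsilon_\nu$ by at most $9/4$. We may thus assume $\pi(Q)=\nu(Q)=\theta\in(0,1)$.

Define
$$Y_j=t_j^{1/2}(\pi-\nu)\{p_S\mid j\in S\},\qquad Y_j'=t_j^{-1/2}(\pi-\nu)\{q_S\mid j\in S\}.$$
Then $g_\pi-g_\nu=\sum_jY_j$. The fourth and fifth coordinates of $x_\pi-x_\nu$ give
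$$\Big|\sum_j(Y_j-Y'_j)\Big|\le d,\qquad\Big|\sum_jj(Y_j-Y'_j)\Big|\le d.\tag{4.4}$$
Also $|Y_j|\le(1-\theta)t_j^{1/2}$ and $|Y_j'|\le\theta t_j^{-1/2}$. So (2.1) and (4.2) imply
$$|Y_jY_j'|\le\theta(1-\theta)\le E.\tag{4.5}$$

Let $z,z'$ be the probabilities of the event $j\in S$ under $\pi$ and $\nu$ conditioned on $P$. By (4.1), $\varepsilon_\pi\ge\delta^2\gamma t_j(1-\theta)^2z(1-z)$, and similarly for $\nu$. Since $|z-z'|\le(z-z')^2+z(1-z)+z'(1-z')$, we get
$$(1-\theta)t_j^{1/2}|Y_j|\le Y_j^2+E/\gamma.$$
Hence $|Y_kY_j|\le2^{-4N}(Y_j^2+E/\gamma)$ for $k<j$. The same argument on $Q$ gives this inequality for the $Y'_j$ when $k>j$.

Choose indices $i,i'$ with $Y:=|Y_i|=\max_j|Y_j|$ and $Y':=|Y'_{i'}|=\max_j|Y_j'|$. With $\eta=(2^{-4N}/\gamma)^{1/2}$, it follows that
$$|Y_k|\le\eta(Y+\sqrt E)\ \ (k\ne i),\qquad|Y'_k|\le\eta(Y'+\sqrt E)\ \ (k\ne i').\tag{4.6}$$
For large $N$ we have $N^2\eta\le1/100$. By (4.4) and (4.6), both $|Y_i-Y'_{i'}|$ and $|i-i'|Y$ are at most
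$$(N+1)d+\tfrac1{100}(Y+Y'+2\sqrt E).$$
Suppose $Y>20(Nd+\sqrt E)$. Then $Y'\le2Y$, and the last quantity is at most $Y/5$. So $i=i'$ and $|Y_iY_i'|\ge4Y^2/5>E$, contrary to (4.5). Hence $Y\le20(Nd+\sqrt E)$. Now (4.6) gives $|\sum_jY_j|\le C(Nd+\sqrt E)$, which proves (4.3).

*The lower bound.* Let $T$ be a monotone extension. Put $\xi_0=0$, $\xi_{N+1}=1$ and, for $1\le j\le N$,
$$\xi_j=t_j/(1+t_j),\qquad\tau_j=128\,\delta\sqrt{\xi_j}/N.$$
Let $L$ be the supremum of $\|T(x)-T(y)\|/\|x-y\|$ over $\|x-y\|\ge\tau_1$. We show that $L\ge N/2048$.

Let $x_S(\xi)=(1-\xi)p_S+\xi q_S$ and
$$G_S(\xi)=\delta^{-1}\langle T(x_S(\xi)),e_6\rangle-(1-\xi)g(p_S).$$
Then $G_S(0)=G_S(1)=0$. Since $(1-\xi_j)v_j=\xi_jv_j/t_j$, we have $x_S(\xi_j)=x_{S\cup\{j\}}(\xi_j)$. For $j\notin S$ this gives
$$G_S(\xi_j)-G_{S\cup\{j\}}(\xi_j)=(1-\xi_j)\sqrt{t_j}\ge\tfrac12\sqrt{\xi_j}.$$
Sum over all $N2^{N-1}$ such pairs, after dividing by $\sqrt{\xi_j}$. We find a set $S$ for which the numbers $b_j=|G_S(\xi_j)|/\sqrt{\xi_j}$ satisfy
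$$\sum_{j=1}^Nb_j\ge N/4.\tag{4.7}$$

The function $h(\xi)=\delta^{-2}\langle T(x_S(\xi)),q_S-p_S\rangle$ is nondecreasing, and $h(1)-h(0)\le4$ by (4.2). So the numbers $h_j=h(\xi_{j+1})-h(\xi_{j-1})$ satisfy $\sum_jh_j\le8$.

Write $\xi_j=(1-\zeta_j)\xi_{j-1}+\zeta_j\xi_{j+1}$, where $\zeta_j\le\xi_j/\xi_{j+1}\le1/16$. The corresponding average of two points of the graph of $T$ has $\varepsilon\le\delta^2\xi_jh_j$. Lemma 2.1(i) and (ii), with $t=\tau_j$, give
$$\big|G_S(\xi_j)-(1-\zeta_j)G_S(\xi_{j-1})-\zeta_jG_S(\xi_{j+1})\big|\le\sqrt{\xi_j}\Big(\frac{128L}N+\frac{Nh_j}{128}\Big).$$
With $b_0=b_{N+1}=0$, this implies
$$b_j\le\tfrac14(b_{j-1}+b_{j+1})+\frac{128L}N+\frac{Nh_j}{128}.$$
Summing gives $\sum_jb_j\le256L+N/8$. By (4.7), $L\ge N/2048$.

Finally, (4.1) and (4.2) give $(H_3)$ with $\mu=2^{-CN^2}$. Dividing both the points and the values by $\operatorname{diam}Z\le H$ gives $D=1$. It leaves $K$, $\mu$ and all difference quotients unchanged, and replaces $\tau_1$ by a number that is still at least $2^{-CN^2}$. ∎
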